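# Small cube probabilities and the limit laws of kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the distributions of regressors in $\mathbb R^q$ for which the Nadaraya-Watson (NW) estimator has a limit law at a power rate, whatever the ratios of the bandwidths. They are exactly the countable mixtures of Lipschitz factor models. Fractal distributions are excluded, even when their dimension is an integer. The main step is a density theorem for cuboids. Preiss proved that a measure is rectifiable if its mass on small Euclidean balls is asymptotic to a power of the radius; the corresponding question for cubes is a long-standing problem. We prove that, for every measure, his conclusion holds for almost every shape of cuboid. We also prove that finitely many cuboids, which may be arbitrarily close to a cube, suffice for all measures at once. Both results hold in every dimension and extend to the standard product kernels.

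## 1 Introduction

This paper asks when kernel regression with singular regressors has a limit law of the classical form. The model is
$$Y=m(X)+u,\qquad E(u|X)=0,\tag{1}$$
where $X\in\mathbb R^q$ has an arbitrary distribution $P_X$. We study the NW estimator with bandwidth vector $h=ta$, where the scalar $t$ tends to zero and $a\in(0,\infty)^q$ fixes the *shape* of the window.

Schafgans and Zinde-Walsh (2026), hereafter SZ, prove asymptotic normality without a density for $X$. They work instead with the small cube probability $P_X(C(x,h))$, where
$$C(x,h)=\{z:|z^l-x^l|\le h^l,\ l=1,\dots,q\}.$$
If this probability is of order $t^s$, the estimator converges at the rate $\sqrt{nt^s}$. Their examples include mass points, factor structures and fractals. Related gains from low intrinsic dimension appear in Lu (1999) and Bickel and Li (2007).

An order of magnitude does not give a limit variance. For that purpose SZ add a convergence condition, their Assumption 7. They verify it for densities on subspaces and exhibit a point at which it fails. This leaves open which distributions admit a limit variance at typical points.

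For the uniform kernel, a limit law at the rate $\sqrt{nt^s}$ amounts to
$$0<\lim_{t\to0}t^{-s}P_X(C(x,ta))<\infty.\tag{2}$$
The question is therefore the density problem of geometric measure theory. With Euclidean balls in place of cuboids, existence of the limit almost everywhere forces $s$ to be an integer (Marstrand, 1964) and the measure to be rectifiable (Preiss, 1987). Preiss's proof depends on the inner product, and much less is known for other shapes; see the survey by Mattila (2021).

Lorent (2003) proved rectifiability for measures on $\mathbb R^3$ that are locally 2-uniform with respect to cubes. Integrality of $s$ was obtained by Lorent (2007) for polytopes when $s\le2$, and by Del Nin and Merlo (2025) for all norms in the plane. Wilson (2023) studies sets of Hausdorff density one for strictly convex norms. In parabolic space the answer is known to depend on the shape of the ball (Merlo et al., 2022).

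Our main result is a dichotomy, valid for every $q$ and $s$. At almost every $x$, either the distribution has a tangent plane and (2) holds for every shape, or (2) fails for Lebesgue-almost every shape. A fixed finite set of shapes decides between the alternatives. The case of one prescribed shape, which is the cube problem in its original form, is not settled here.

The proof combines finitely many cuboids into a kernel concentrated near the corners of a planar section of a cuboid. On every tangent measure this kernel behaves locally as a function of only $s$ coordinates. That yields a conservation law, which prevents the distribution from splitting into several sheets as the bandwidth shrinks.

Several tools come from earlier work. Tangent measures and the crossing argument in Section B.1 are due to Preiss (1987). The reduction to a vanishing barycentre goes back to Marstrand and is used by Del Nin and Merlo. Deriving translation invariance of blow-ups from a divergence identity is standard for varifolds (Allard, 1972; De Philippis et al., 2018).

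Section 2 gives the set-up, Section 3 states the results, and Section 4 discusses inference. Appendix A contains the general technical results and Appendix B the proofs of the theorems.

## 2 The set-up and assumptions

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $z^I$ for the subvector of $z$ with indices in $I$. Hausdorff measure is $\mathcal H^s$, and $\mathcal H^s_V$ is its restriction to a subspace $V$. Convergence of Radon measures is tested against continuous functions of compact support.

### 2.1 The kernel and the estimator

**Assumption 1** [Kernel]. $K_h(z)=\prod_{l=1}^q k(z^l/h^l)$, where
$$k(w)=(1-|w|^\alpha)^\beta\,1\{|w|\le1\},\qquad \alpha\ge1,\quad\beta\in\{0,1,2,\dots\}.$$

This covers the uniform ($\beta=0$), triangular, Epanechnikov, quartic, triweight and tricube kernels. With $K_i=K_{ta}(X_i-x)$, the NW estimator is
$$\widehat m(x)=\sum_{i=1}^nK_iY_i\Big/\sum_{i=1}^nK_i$$
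whenever the denominator is positive.

### 2.2 Additional assumptions

**Assumption 2** [Data Generating Process]. The sample is i.i.d. from (1). For some $\delta,\zeta>0$, the function $m$ is Hölder continuous with exponent $\delta$ and $E(|u|^{2+\zeta}|X)$ is bounded. The variance $\mu_2(x)=E(u^2|X=x)$ is positive and continuous.

Given $s\ge0$, call a sequence $t_n\to0$ *admissible* if $nt_n^s\to\infty$ and $nt_n^{s+2\delta}\to0$.

**Definition 1.** The estimator has a *power limit law* at $(x,a)$ if there are $s\ge0$ and a nondegenerate law $\mathcal L$ with the following property. Along every admissible sequence, $\widehat m(x)$ is defined with probability tending to one and
$$\sqrt{nt_n^s}\,(\widehat m(x)-m(x))\to_d\mathcal L .$$

### 2.3 The probability measures

No restriction is placed on $P_X$. The polynomial bounds considered by SZ take the form
$$0<\liminf_{t\to0}t^{-s}P_X(B(x,t))\le\limsup_{t\to0}t^{-s}P_X(B(x,t))<\infty.\tag{3}$$
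This condition is unchanged if $P_X(B(x,t))$ is replaced by $EK_{ta}^{\,p}(X-x)$, for any $a$ and any $p>0$.

**Definition 2.** A point $x$ is *regular of dimension* $s\in\{0,\dots,q\}$ if, for some $s$-dimensional subspace $V(x)$ and some $f(x)\in(0,\infty)$,
$$t^{-s}P_X(x+t\,\cdot)\to f(x)\mathcal H^s_{V(x)}\qquad(t\to0).$$

**Definition 3.** $P_X$ has a *factor structure* if it is a countable mixture of distributions of the following kind: for some index set $I$, the subvector $X^I$ has a density and $X$ is a Lipschitz function of $X^I$. An empty $I$ gives a mass point.

A measure is *$s$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^s$ and is carried by countably many Lipschitz images of $\mathbb R^s$. We use a standard fact (Ambrosio et al., 2000, Theorem 2.83, together with Mattila, 1995, Corollary 2.14).

**(R)** If the restriction of $P_X$ to a Borel set is $s$-rectifiable, then $P_X$-almost every point of that set is regular of dimension $s$.

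Components of different dimensions in Definition 3 are mutually singular. Hence almost every point is regular under a factor structure.

## 3 Existence of limits

### 3.1 Small cube probabilities and kernel moments

Let $\Gamma(x)$ be the set of shapes $a$ such that, for some real $s\ge0$,
$$0<\lim_{t\to0}t^{-s}EK_{ta}(X-x)<\infty.\tag{4}$$
For the uniform kernel this is (2). Since (4) implies (3), the exponent is the same for all $a\in\Gamma(x)$.

A *grid* is a product $A^1\times\dots\times A^q$ of subsets of $(0,\infty)$, each with
$$N=(\beta+2)(q3^q+1)$$
elements. Their location and spacing are arbitrary.

**Theorem 1.** *Under Assumption 1, for every distribution $P_X$ on $\mathbb R^q$ and $P_X$-almost every $x$, one of the following holds:*

*(a) $x$ is regular and $\Gamma(x)=(0,\infty)^q$;*

*(b) $x$ is not regular, $\Gamma(x)$ contains no grid, and $\Gamma(x)$ has Lebesgue measure zero.*

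**Corollary 1.**

*(a) Fix a grid. A distribution has a factor structure if and only if (4) holds at almost every $x$ for every $a$ in that grid.*

*(b) Fix $P_X$. For Lebesgue-almost every $a$, the points where (4) holds coincide with the regular points up to a $P_X$-null set. For each such $a$, (4) holds $P_X$-almost everywhere if and only if $P_X$ has a factor structure.*

**Remarks.**

1. With the uniform kernel, Corollary 1(b) is Preiss's theorem for almost every cuboid. Equivalently, it is his theorem for cubes after almost any change in the units of the coordinates. The exceptional set may depend on the measure.

2. Convergence for *all* shapes determines the limit for Euclidean balls, so that case follows from Preiss's theorem. Shapes near a cube carry much less information. Lift Lebesgue measure on a coordinate plane to any graph with a small Lipschitz constant: all near-cubes centred on the graph have exactly the masses they have for the plane. The proof of Theorem 1 does not use Preiss's rectifiability theorem.

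3. Let $\ell_1,\dots,\ell_q$ be linear forms that span the dual of $\mathbb R^d$. Applying Corollary 1 to $(\ell_1(X),\dots,\ell_q(X))$ gives the result for the symmetric polytopes $\{|\ell_l|\le a^l,\ l\le q\}$, for almost all positions of the facets.

### 3.2 The NW estimator

Along $h=ta$, Assumption 7 of SZ requires that
$$\frac{EK_{ta}^{\,j}(X-x)}{P_X(C(x,ta))}\quad\text{converges as }t\to0,\qquad j=1,2.\tag{5}$$
This is automatic for the uniform kernel.

**Theorem 2.** *Under Assumptions 1 and 2 the following hold at $P_X$-almost every $x$.*

*(a) If $x$ is regular of dimension $s$, then for every $a$ and every admissible sequence*
$$\sqrt{nt_n^s}\,(\widehat m(x)-m(x))\to_d N\!\left(0,\ \frac{\mu_2(x)\int K_a^2\,d\mathcal H^s_{V(x)}}{f(x)\big(\int K_a\,d\mathcal H^s_{V(x)}\big)^2}\right).$$

*(b) If there is a power limit law at $(x,a)$ for every $a$, then $x$ is regular.*

*(c) If $x$ is not regular, then the shapes for which there is a power limit law and (5) holds form a Lebesgue-null set containing no grid.*

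**Corollary 2.** *Under Assumptions 1 and 2, the estimator has a power limit law for all shapes at almost every point if and only if $P_X$ has a factor structure. For the uniform kernel, a single shape outside a null set depending on $P_X$ suffices.*

SZ normalize by $\sqrt{nP_X(C(x,h))}$ rather than by a power. For non-uniform kernels their condition leads to the same distributions.

**Theorem 3.** *Let Assumption 1 hold with $\beta\ge1$. At $P_X$-almost every $x$ that satisfies (3) for some $s$, condition (5) holds for every $a$ if and only if $x$ is regular.*

**Remarks.**

1. No point that satisfies (3) with non-integer $s$ is regular.

2. An integer exponent is not enough. Let $X^l=\sum_{j\ge1}4^{-j}\xi_{lj}$ for $l=1,2$, with independent digits uniform on $\{0,3\}$. Then (3) holds with $s=1$ on the support. At every scale a fixed share of the local mass lies away from any given line, so no point is regular. With the uniform kernel, $\sqrt{nt_n}(\widehat m(x)-m(x))$ has different normal limits along different admissible sequences, for almost every $x$ and $a$.

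3. Theorems 1 and 3 involve only the marginal law of $X$. They apply equally to the strongly mixing samples treated by SZ.

## 4 Implementation

Standard errors of the form $\sigma(x)/\sqrt{nt^s}$ can be asymptotically exact for all shapes only under a factor structure. Estimating the exponent $s$ does not remove this restriction. Standardization by the observed weights avoids it: under (3), the proof of Lemma B.1 gives
$$\frac{\sum_iK_i}{(\sum_iK_i^2)^{1/2}}\,(\widehat m(x)-m(x))\to_dN(0,\mu_2(x))$$
along admissible sequences, whether or not $x$ is regular.

## Appendix A. The general technical results

Fix a real $s>0$ and write $\nu_{y,r}(E)=r^{-s}\nu(y+rE)$. A *stable family* on a Euclidean space is a nonempty compact set $\mathcal U$ of Radon measures such that, for some $0<c\le C<\infty$,
$$cr^s\le\nu(B(0,r))\le Cr^s,\qquad \nu_{y,r}\in\mathcal U\qquad(\nu\in\mathcal U,\ y\in\operatorname{supp}\nu,\ r>0).\tag{A.1}$$
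We use the following terms.

- A *blow-up* of $\nu$ at $y\in\operatorname{supp}\nu$ is a limit of $\nu_{y,r_n}$ with $r_n\to0$. It belongs to $\mathcal U$.
- A member is *flat* if it is a multiple of $\mathcal H^s_V$ with $\dim V=s$.
- A function has *constant integral* if its integral is the same for all members.
- A hyperplane through the origin is *excluded* if it contains the support of no member.

No member gives positive mass to a translate of an excluded hyperplane. Otherwise a blow-up at a density point of that translate would be supported in the hyperplane.

A *test kernel* is an even Lipschitz function $\Theta$ of compact support that has constant integral $1$ and is $C^1$ off finitely many excluded hyperplanes. On those hyperplanes we set $\nabla\Theta=0$.

**Lemma A.1.** *Let $\Theta$ be a test kernel.*

*(a) For each $\nu\in\mathcal U$, the vector $\int\nabla\Theta\,d\nu$ is zero or is normal to a hyperplane that is not excluded.*

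*(b) Suppose this vector is zero for every member. Then $s$ is an integer and $\mathcal U$ has a flat member. Moreover, there is $L<\infty$ such that each $\nu\in\mathcal U$ carries a measurable field of linear maps $T(y)$ with*
$$T^2=T,\qquad\operatorname{rank}T=s,\qquad\|T\|\le L\qquad\nu\text{-a.e.},$$
*and*
$$\int\nabla g(y)\cdot T(y)e\,d\nu(y)=0\quad\text{for all vectors }e\text{ and all }g\in C_c^\infty.\tag{A.2}$$
*If $\partial_e\Theta$ vanishes on the support of every member, then $Te=0$.*

**Proof of Lemma A.1.** (a) The function $F(y)=\int\Theta(z-y)\,d\nu(z)$ equals $1$ on $\operatorname{supp}\nu$. By dominated convergence it is differentiable at $0$, with gradient $-\int\nabla\Theta\,d\nu$. Every point in the support of a blow-up at $0$ is a limit of points $y_n/r_n$ with $y_n\in\operatorname{supp}\nu$. It is therefore orthogonal to this gradient.

(b) Define the linear map
$$T_\nu e=-\int\partial_e\Theta(z)\,z\,d\nu(z).$$
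The discontinuities of the integrand are null for every member. Hence $\nu\mapsto T_\nu$ is continuous on $\mathcal U$, with norm at most some $L$.

Differentiating $\int\Theta(z/r)\,d\nu=r^s$ at $r=1$ gives $\operatorname{tr}T_\nu=s$. Differentiating $\int\Theta(z+\tau e)(z+\tau e)\,d\nu$ at $\tau=0$ gives
$$T_\nu e=e\quad\text{if $\nu$ is invariant under translations along }e.\tag{A.3}$$

By hypothesis, $\int\partial_e\Theta((y'-y)/r)\,d\nu(y')=0$ for every $y\in\operatorname{supp}\nu$. As $\partial_e\Theta$ is odd, Fubini's theorem gives
$$\iint\big(g(y')-g(y)\big)\,\partial_e\Theta\big((y'-y)/r\big)\,d\nu(y')\,d\nu(y)=0 .$$
Expanding $g$ at $y$ and dividing by $r^{s+1}$, we obtain
$$\int\nabla g(y)\cdot T_{\nu_{y,r}}e\,d\nu(y)=O(r).$$
Let $T$ be a weak-* limit in $L^\infty(\nu)$ of the fields $y\mapsto T_{\nu_{y,r_n}}$, for some $r_n\to0$. It satisfies (A.2), $\|T\|\le L$, $\operatorname{tr}T=s$, and the last assertion of the lemma.

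Let $y$ be a Lebesgue point of $T$ and let $\nu'$ be any blow-up at $y$. Rescaling (A.2) gives $\int\nabla g\cdot T(y)e\,d\nu'=0$ for all $g$ and $e$. Thus $\nu'$ is invariant along the range of $T(y)$. By (A.3), continuity and compactness,
$$T_{\nu_{y,r}}T(y)\to T(y)\qquad(r\to0).$$
This convergence is bounded and holds almost everywhere. Along $r_n$ the left side also converges weak-* to $T^2$. Hence $T^2=T$, and $\operatorname{rank}T=\operatorname{tr}T=s$.

Some member is therefore invariant along an $s$-dimensional subspace $V$. It has the form $\mathcal H^s_V\otimes\nu''$, with $\nu''$ a Radon measure on $V^\perp$. By (A.1), $\nu''(\{0\})>0$. Its blow-up at $0$ is the flat measure $\nu''(\{0\})\mathcal H^s_V$. ∎

Fix a smooth probability density $\omega$ supported in $(1,2)$, and put
$$\widetilde K_a(z)=\int\omega(t)K_a(z/t)\,dt.$$
This function is even, Lipschitz and compactly supported. Its restriction to any subspace $W$ is $C^1$ off finitely many hyperplanes of $W$. For $\beta=0$ this holds because $\widetilde K_a$ is a smooth function of $\max_l|z^l|/a^l$. For $\beta\ge1$, remove the zero sets of the coordinates that do not vanish identically on $W$. At each remaining $z$, the Lipschitz function $K_a|_W$ is $C^1$ near $z/t$ for all but finitely many $t$, and dominated convergence applies.

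**Lemma A.2.** *Suppose some $K_a$ has constant integral on a stable family $\mathcal U$ on $\mathbb R^q$. Then $s$ is an integer, and every subspace that supports a member supports a flat member.*

**Proof of Lemma A.2.** Inside the given subspace choose a subspace $W$ of least dimension that supports a member. The members supported in $W$ form a stable family on $W$, for which every hyperplane of $W$ is excluded. A multiple of $\widetilde K_a|_W$ is a test kernel for this family. Apply Lemma A.1(a) and then (b). ∎

The next lemma is where the grid is used. Given $I\subset\{1,\dots,q\}$ with complement $J$, call a hyperplane *vertical* if it contains $\{z:z^I=0\}$. When $J$ is empty, products over $J$ equal $1$ and $|z^J|=0$.

**Lemma A.3** [Corner kernel]. *Suppose $K_a$ has constant integral on a stable family $\mathcal U$ for every $a$ in a grid. Then there are*

- *an index set $I$ with $s$ elements and a nonempty set $O=\{w\in\mathbb R^I:\underline a^i<|w^i|<\bar a^i,\ i\in I\}$, where $\underline a^i>0$;*
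- *a bounded function $b\ge0$ on $\mathbb R^I$, even in each coordinate, positive on $O$ and zero off its closure;*
- *an even function $\chi\in C_c^\infty(\mathbb R^J)$ with values in $[0,1]$;*

*such that the following hold.*

*(a) If $z$ lies in the support of a member and $z^I\in O$, then $\chi(z^J)\in\{0,1\}$.*

*(b) Every vertical hyperplane is excluded.*

*(c) The function*
$$\Theta(z)=\int\omega(t)\,b(z^I/t)\,\chi(z^J/t)\,dt\tag{A.4}$$
*is a test kernel, and $\partial_j\Theta=0$ on the support of every member for $j\in J$.*

**Proof of Lemma A.3.** *Step 1: choice of a cell.* By Lemma A.2 there is a flat member, with support $V$ say. Any $s+1$ coordinates satisfy a nontrivial relation $\sum\lambda_lz^l=0$ on $V$. Fix one relation for each set of $s+1$ coordinates, and consider the hyperplanes $\sum\pm\lambda_lh^l=0$ for all choices of signs. There are at most $3^q$ of these hyperplanes.

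Split each $A^l$ into $D=q3^q+1$ blocks of $\beta+2$ consecutive points. The convex hulls of the blocks are disjoint closed intervals, and their products form $D^q$ cells.

Given one of the hyperplanes, partition the cells into diagonal chains. At each step of a chain, every index moves by one in the direction of the sign of its coefficient, and upward if the coefficient is zero. The linear form is strictly larger on each cell of a chain than on the preceding cell. So the hyperplane meets at most one cell in each chain, and there are at most $qD^{q-1}$ chains.

Since $3^qqD^{q-1}<D^q$, some cell $\prod_l[\underline a^l,\bar a^l]$ meets none of the hyperplanes. It follows that
$$\text{no }z\in V\text{ has }|z^l|\in[\underline a^l,\bar a^l]\text{ for }s+1\text{ indices }l.\tag{A.5}$$

Take $h$ in the interior of this cell and a vertex $z_0$ of the polytope $V\cap C(0,h)$. The set $I=\{l:|z_0^l|=h^l\}$ has at least $s$ elements. By (A.5) it has exactly $s$, and $|z_0^j|<\underline a^j$ for $j\in J$.

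*Step 2: combinations of kernels.* For coordinate $l$, let $\underline a^l=a_0<\dots<a_{\beta+1}=\bar a^l$ be the chosen block, and put $\tau_p=a_p^\alpha$. Then
$$(\tau_p-|w|^\alpha)_+^\beta=\tau_p^\beta\,k(w/a_p),$$
with the convention $v_+^0=1\{v\ge0\}$. We take two divided differences of $\tau\mapsto(\tau-|w|^\alpha)_+^\beta$.

The divided difference at all $\beta+2$ nodes, denoted $b_l(w)$, is a B-spline in $|w|^\alpha$. It is nonnegative, positive for $\underline a^l<|w|<\bar a^l$, and zero for $|w|\notin[\underline a^l,\bar a^l]$ (Curry and Schoenberg, 1966).

The divided difference at the first $\beta+1$ nodes, denoted $\kappa_l(w)$, equals $1$ for $|w|\le\underline a^l$ and $0$ for $|w|\ge\bar a^l$.

Any product over $l$ of factors chosen among $b_l$, $\kappa_l$ and $k(\cdot/\bar a^l)$ is a linear combination of kernels from the grid. It therefore has constant integral.

*Step 3: a gap in every support.* For $j\in J$, the nonnegative function
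$$\prod_{i\in I\cup\{j\}}b_i(z^i)\prod_{l\in J\setminus\{j\}}k(z^l/\bar a^l)$$
vanishes on $V$ by (A.5). Its integral is then zero for every member, so no support meets an open set on which it is positive. Consequently, if $z$ lies in a support and $z^I\in O$, then
$$|z^j|\le\underline a^j\ \text{ for all }j\in J,\qquad\text{or}\qquad|z^j|\ge\bar a^j\ \text{ for some }j\in J.\tag{A.6}$$
Choose $\chi$ equal to $1$ on $\prod_J[-\underline a^j,\underline a^j]$ and to $0$ off $\prod_J(-\bar a^j,\bar a^j)$. This proves (a).

Put $b=\prod_Ib_i$ and define $\Theta$ by (A.4). In both cases of (A.6), $\chi(z^J)=\prod_J\kappa_j(z^j)$. For fixed $z$, the point $z^I/t$ lies on the boundary of $O$ for only finitely many $t$. Since $\mathcal U$ is closed under dilations, we may replace $\chi$ by $\prod_J\kappa_j$ in (A.4) on every support.

Hence $\Theta$ has constant integral. The constant is positive, because $b\chi>0$ near $z_0\in V$. Rescale $b$ so that it equals $1$.

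*Step 4: vertical hyperplanes.* Let $V'$ be the support of any flat member. As $\Theta$ has positive integral, some $z\in V'$ has $z^I\in O$ and $\chi(z^J)>0$. Suppose $V'$ contained a vector $e\ne0$ with $e^I=0$. Then $\chi$ would take a value in $(0,1)$ along the line $z+\mathbb Re$, contrary to (a).

So $z\mapsto z^I$ is a bijection from $V'$ onto $\mathbb R^I$, and $V'$ lies in no vertical hyperplane. Lemma A.2 now gives (b).

*Step 5: regularity.* If $\beta\ge1$, then $\Theta$ is $C^1$ by dominated convergence. If $\beta=0$, then $\Theta(z)$ is a multiple of the integral of $\omega(t)\chi(z^J/t)$ between the limits
$$t_-=\max_{i\in I}|z^i|/\bar a^i\qquad\text{and}\qquad t_+=\max\Big\{t_-,\ \min_{i\in I}|z^i|/\underline a^i\Big\}.$$
These limits are piecewise linear in $z^I$. Thus $\Theta$ is Lipschitz and is $C^1$ off finitely many vertical hyperplanes. By (b) it is a test kernel.

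Finally, $\nabla\chi=0$ wherever $\chi\in\{0,1\}$. Differentiating (A.4) in $z^j$ and using (a) completes (c). ∎

**Lemma A.4** [Conservation of projected mass]. *In the setting of Lemma A.3:*

*(a) The image of each $\nu\in\mathcal U$ under $y\mapsto y^I$ is $M(\nu)$ times Lebesgue measure, with $M(\nu)<\infty$. There is a continuous function of compact support whose integral $H(\nu)$ satisfies*
$$H(\nu)\le M(\nu)=\lim_{R\to\infty}H(\nu_{0,R})\qquad(\nu\in\mathcal U).\tag{A.7}$$
*Moreover, $M$ attains a minimum $\theta>0$ on $\mathcal U$.*

*(b) There is $\Lambda<\infty$ such that $|z|\le\Lambda|z^I|$ on the support of every member with $M\le3\theta/2$.*

*(c) $M$ takes only finitely many values in $[\theta,3\theta/2]$.*

**Proof of Lemma A.4.** (a) The $J$-components of $\int\nabla\Theta\,d\nu$ vanish. If this vector were nonzero it would be normal to a vertical hyperplane, which Lemmas A.1(a) and A.3(b) rule out. So Lemma A.1(b) applies.

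The projection $T(y)$ has rank $s$ and annihilates $\{z^I=0\}$. That subspace is therefore its null space. Since $e-T(y)e$ lies in the null space,
$$(T(y)e)^I=e^I .$$

Let $\eta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0\le\phi\in C_c^\infty(\mathbb R^I)$, $p\in\mathbb R^I$, $\rho\ge0$ and $0\le\tau\le1$, put
$$Q(\tau)=\int\phi(y^I-\tau p)\,\eta\big(|y^J|-\rho-L\tau|p|\big)\,d\nu(y).$$
The field $\xi(y)=T(y)(p,0)$ has $\xi^I=p$ and $|\xi|\le L|p|$. Applying (A.2) to the integrand of $Q$ gives
$$Q'(\tau)=\int\phi\,\eta'\,\Big(\xi^J\cdot\frac{y^J}{|y^J|}-L|p|\Big)\,d\nu\ge0 .$$
Hence
$$\int\phi(y^I)\,\eta(|y^J|-\rho)\,d\nu\le\int\phi(y^I-p)\,\eta\big(|y^J|-\rho-L|p|\big)\,d\nu.\tag{A.8}$$
Let $\rho\to\infty$. Since $\phi$ and $p$ are arbitrary, the image measure is translation invariant.

Fix a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^I$, and define
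$$H(\nu)=\int\psi(y^I)\,\eta\big(|y^J|/(L+1)\big)\,d\nu(y).$$
Average (A.8) over $p$ with density $R^{-s}\psi(p/R)$, where $R\ge\rho+2$. The cutoff on the right is at most $\eta\big(|y^J|/((L+1)R)\big)$. The average of $\phi(y^I-p)$ equals
$$\|\phi\|_1R^{-s}\psi(y^I/R)+O(R^{-s-1}),$$
and it vanishes for $|y^I|>2R$ when $R$ is large. By (A.1), the left side of (A.8) is therefore at most $\|\phi\|_1H(\nu_{0,R})+O(1/R)$.

The functional $H$ is bounded on $\mathcal U$. Letting $R\to\infty$ and then $\rho\to\infty$ shows that the image measure is locally finite. It is thus a multiple $M(\nu)$ of Lebesgue measure, with $M(\nu)\le\liminf_RH(\nu_{0,R})$.

Clearly $H\le M$ and $M(\nu_{y,r})=M(\nu)$, so (A.7) follows. In particular $M(\nu)=\sup_RH(\nu_{0,R})$ is lower semicontinuous. Being positive, it attains a positive minimum on the compact set $\mathcal U$.

(b) Suppose not. After rescaling there are members $\nu_n$ with $M(\nu_n)\le3\theta/2$, and points $z_n\in\operatorname{supp}\nu_n$ with $|z_n|\to\infty$ and $z_n^I\to0$. Along a subsequence, $\nu_n\to\nu'$ and $(\nu_n)_{z_n,1}\to\nu''$ in $\mathcal U$. For fixed $\rho$ and large $n$ the two cutoffs below have disjoint supports, so
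$$\int\psi(y^I)\Big[\eta(|y^J|-\rho)+\eta(|y^J-z_n^J|-\rho)\Big]\,d\nu_n\le\tfrac32\theta .$$
Letting $n\to\infty$ and then $\rho\to\infty$ gives $2\theta\le M(\nu')+M(\nu'')\le3\theta/2$, a contradiction.

(c) Let $M(\nu)\le3\theta/2$. Applying (b) at every point of the support, and using (a), shows that the support is the graph $z^J=G(z^I)$ of a Lipschitz function on all of $\mathbb R^I$. The measure $\nu$ is $M(\nu)$ times the lift of Lebesgue measure to this graph.

The set $\{(t,w):1<t<2,\ w/t\in O\}$ has $2^s$ connected components. By Lemma A.3(a), the continuous function $\chi(G(w)/t)$ is identically $0$ or identically $1$ on each component. The integral of $\omega(t)b(w/t)$ over a component is a number $c_0>0$, the same for all components. Thus
$$1=\int\Theta\,d\nu=j\,c_0\,M(\nu)\qquad\text{for some }j\in\{1,\dots,2^s\}.\qquad∎$$

## Appendix B. Proofs of the theorems

Write $P=P_X$. A *tangent measure* of $P$ at $x$ is a nonzero Radon limit of measures $c_nP(x+r_n\cdot)$, with $c_n>0$ and $r_n\to0$. We use the following result of Preiss (1987); see Mattila (1995, Theorem 14.16).

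**(T)** At $P$-almost every $x$, if $\nu$ is a tangent measure and $y\in\operatorname{supp}\nu$, then $\nu(y+\cdot)$ is a tangent measure.

Under (3), every tangent measure is a positive multiple of a limit point of $P_{x,r}$ as $r\to0$.

### B.1 Proofs of results from Section 3.1

**Proof of Theorem 1.** At a regular point (4) holds for every $a$, because the boundary of $C(0,a)$ is null for $\mathcal H^s_{V(x)}$.

Now let $x$ satisfy (T), and suppose that $\Gamma(x)$ contains a grid, with exponent $s$. If $s=0$, then $x$ is a mass point and is regular. Assume $s>0$.

*Step 1: the stable family.* Let $\mathcal U$ be the set of limit points of $P_{x,r}$ as $r\to0$. By (3) it is nonempty, compact and closed under dilations, and it satisfies the bounds in (A.1).

For $a$ in the grid, the integral of $K_a$ under any member equals the limit in (4). For $\beta\ge1$ this follows from continuity of $K_a$. For $\beta=0$ it follows by comparing with $C(0,ta)$ and letting $t\to1$.

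Let $\nu\in\mathcal U$ and $y\in\operatorname{supp}\nu$. By (T), $\nu_{y,1}=c'\nu'$ for some $\nu'\in\mathcal U$ and $c'>0$. Let $\gamma>0$ be the common integral of $\widetilde K_a$. As $\widetilde K_a$ is Lipschitz,
$$c'\gamma R^s=\int\widetilde K_a\big((z-y)/R\big)\,d\nu(z)=\gamma R^s+O(R^{s-1})\qquad(R\to\infty).$$
So $c'=1$, and $\mathcal U$ is a stable family. Lemmas A.2–A.4 apply to it.

*Step 2: every member has $M=\theta$.* Suppose not. By (A.7), $\limsup_{r\to0}H(P_{x,r})>\theta$. By Lemma A.4(c) we can choose $\lambda\in(\theta,3\theta/2)$ that is below this upper limit and is not a value of $M$.

Take $R_n\to0$ with $P_{x,R_n}\to\nu_0$ and $M(\nu_0)=\theta$. Then $H(P_{x,R_n})<\lambda$ for large $n$. The function $r\mapsto H(P_{x,r})$ is continuous, so there is a largest $r_n<R_n$ at which it equals $\lambda$. Every dilate of $\nu_0$ has $H\le\theta$, which forces $r_n/R_n\to0$.

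A limit point $\nu$ of $P_{x,r_n}$ then satisfies
$$H(\nu)=\lambda,\qquad H(\nu_{0,R})\le\lambda\quad(R\ge1).$$
By (A.7), $M(\nu)=\lambda$, a contradiction.

Lemma A.4(b) now shows that every member of $\mathcal U$ is supported in the cone $\{|z|\le\Lambda|z^I|\}$.

*Step 3: rectifiability.* For a nonempty index set $I$ with $s$ elements and positive integers $j,p$, define the closed sets
$$E_{s,j}=\{y:\ r^s/j\le P(B(y,r))\le jr^s\ \text{ for }0<r<1/j\},$$
$$E_{I,j,p}=\{y\in E_{s,j}:\ |z-y|\le p|z^I-y^I|\ \text{ for all }z\in E_{s,j}\text{ with }|z-y|<1/p\}.$$

Our point $x$ lies in some $E_{s,j}$. We claim that it lies in $E_{I,j,p}$ for some $p$. Otherwise there are $y_p\in E_{s,j}$ with $0<r_p=|y_p-x|\to0$ and $|y_p^I-x^I|/r_p\to0$. Along a subsequence, $(y_p-x)/r_p\to z$ and $P_{x,r_p}\to\nu\in\mathcal U$. The lower bound in the definition of $E_{s,j}$ gives $z\in\operatorname{supp}\nu$. But $|z|=1$ and $z^I=0$, contrary to Step 2.

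Every subset of $E_{I,j,p}$ of diameter less than $1/p$ lies in a Lipschitz graph over $\mathbb R^I$. On such a subset, the upper bound in the definition of $E_{s,j}$ makes $P$ at most a constant multiple of $\mathcal H^s$. By (R), almost every point of these countably many sets is regular. Thus, outside a $P$-null set, $x$ is regular whenever $\Gamma(x)$ contains a grid.

*Step 4: sets of positive measure contain grids.* The set $\{(x,a):a\in\Gamma(x)\}$ is Borel. Indeed, the exponent must be $\lim_{t\to0}\log EK_{ta}(X-x)/\log t$, and by monotonicity all limits may be taken along rational $t$.

If $\Gamma(x)$ has positive measure, it fills more than a fraction $1-N^{-q}$ of some cube in $(0,\infty)^q$. Choose $N$ independent uniform points in each of the $q$ coordinate intervals of this cube. By the union bound, the resulting grid lies in $\Gamma(x)$ with positive probability. ∎

**Proof of Corollary 1.** (a) Under a factor structure almost every point is regular, so (4) holds there. Conversely, Step 3 covers almost all of $P$ by mass points and countably many pieces of Lipschitz graphs over coordinate planes. On each piece the corresponding $X^I$ has a density. Making the pieces disjoint gives the required mixture.

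(b) By Theorem 1, the regular points agree up to a null set with the Borel set of $x$ for which $\Gamma(x)$ contains a fixed grid. Apply Fubini's theorem to the pairs $(x,a)$ with $x$ outside this set and $a\in\Gamma(x)$. The last assertion then follows from (a). ∎

### B.2 Proofs of results from Section 3.2

**Lemma B.1.** *Under Assumptions 1 and 2, there is a power limit law at $(x,a)$ with exponent $s$ if and only if (3) holds and*
$$\sigma_t^2=\mu_2(x)\,\frac{t^s\,EK_{ta}^2(X-x)}{\big(EK_{ta}(X-x)\big)^2}$$
*converges as $t\to0$. The law is then $N(0,\lim\sigma_t^2)$.*

**Proof of Lemma B.1.** We have
$$\widehat m(x)-m(x)=\frac{\sum_iK_iu_i}{\sum_iK_i}+O(t^\delta).\tag{B.1}$$
Since $0\le K_i\le1$, Chebyshev's inequality gives $\sum_iK_i^j/(nEK_1^j)\to_p1$ whenever $nEK_1^j\to\infty$, for $j=1,2$.

Under (3), all positive moments of $K_1$ are of exact order $t^s$. The Lyapunov ratio of $\sum_iK_iu_i$ is $O((nt^s)^{-\zeta/2})$. So along admissible sequences
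$$\sigma_{t_n}^{-1}\sqrt{nt_n^s}\,(\widehat m(x)-m(x))\to_dN(0,1),$$
and $\sigma_t$ is bounded away from $0$ and $\infty$.

Every sequence of scales tending to zero has a subsequence that occurs within an admissible sequence. To see this, assign to the scale $t$ the sample size $\lceil t^{-s-\delta}\rceil$, and use $t_n=n^{-1/(s+\delta)}$ for all other $n$. This proves the equivalence under (3).

It remains to show that a power limit law implies (3). Suppose $t^{-s}P(C(x,ta))\to0$ along some sequence. Assign sample sizes for which $nt^s\to\infty$ so slowly that $nP(C(x,ta))\to0$ and $nt^{s+2\delta}\to0$. The window is then empty with probability tending to one, contrary to Definition 1.

Suppose instead that $t^{-s}EK_1\to\infty$ along some sequence. With admissible sample sizes, (B.1) is $O_p((nEK_1)^{-1/2}+t^\delta)=o_p((nt^s)^{-1/2})$. The limit is then degenerate, again contrary to Definition 1. ∎

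**Proof of Theorem 2.** Part (a) follows from Lemma B.1 and Definition 2. In (c), Lemma B.1 gives (3), so the limits in (5) are positive. Convergence of $\sigma_t^2$ then implies (2), and Theorem 1 applies with the uniform kernel.

For (b), we first note that $k^2(w)=Ek(w/v)$ for a random variable $v\in(0,1]$. If $\beta=0$, take $v=1$. If $\beta\ge1$, take $v^\alpha\sim\mathrm{Beta}(\beta+1,\beta)$ and use
$$\int_y^1(\tau-y)^\beta(1-\tau)^{\beta-1}\,d\tau=B(\beta+1,\beta)(1-y)^{2\beta}.$$
Let $\mathbf v$ be a vector of $q$ independent copies of $v$, and let $\circ$ denote the componentwise product. Put $g_t(a)=t^{-s}EK_{ta}(X-x)$. By Lemma B.1, (3) holds and
$$\frac{g_t(a)^2}{Eg_t(\mathbf v\circ a)}\to\gamma(a)\in(0,\infty)\qquad\text{for every }a.$$

The functions $\bar g=\limsup_{t\to0}g_t$ and $\underline g=\liminf_{t\to0}g_t$ are positive, finite, nondecreasing in each coordinate and homogeneous of degree $s$. Since $g_t(\mathbf v\circ a)\le g_t(a)$, Fatou's lemma applies in both directions:
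$$\bar g(a)^2\le\gamma(a)\,E\bar g(\mathbf v\circ a),\qquad\underline g(a)^2\ge\gamma(a)\,E\underline g(\mathbf v\circ a).\tag{B.2}$$
Monotonicity and homogeneity then give $\bar g\le\gamma$ and $\underline g\ge\gamma\,E\min_l(v^l)^s$. Hence $S=\sup_a\bar g(a)/\underline g(a)$ is finite.

Dividing the two inequalities in (B.2) yields $S^2\le S$, so $S=1$. Thus (4) holds for every $a$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** The first statement follows from Theorem 2(a,b) and Corollary 1(a). For the uniform kernel, Lemma B.1 shows that a power limit law at $(x,a)$ is equivalent to (2). Now apply Corollary 1(b). ∎

**Proof of Theorem 3.** At a regular point (5) is immediate. Conversely, let $x$ satisfy (T), (3), and (5) for every shape. We may assume $s>0$. Let $\bar B(a)$ be the limit in (5) for $j=1$. It is positive by (3), and it is constant along rays.

Let $\mathbf w$ have independent components with density $-k'$ on $(0,1)$. For a tangent measure $\nu$, put $G(a)=\nu(C(0,a))$. Then
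$$EG(\mathbf w\circ a)=\int K_a\,d\nu=\bar B(a)G(a).\tag{B.3}$$
The second equality holds first when $\nu(\partial C(0,a))=0$, and then for all $a$ by right-continuity along rays.

Fix $0<t<1$ and define $UG(a)=t^{\alpha q}G(ta)$. Since $\beta\ge1$, the density of $t\mathbf w$ is at most $t^{-\alpha q}$ times that of $\mathbf w$. So whenever $G_1\ge0$ solves the linear equation $EG_1(\mathbf w\circ a)=\bar B(a)G_1(a)$, both $UG_1$ and $G_1-UG_1$ are nonnegative solutions. It follows that $U^i(1-U)^jG\ge0$ for all $i,j\ge0$.

By Hausdorff's moment theorem, $(U^iG(a))_{i\ge0}$ is a moment sequence on $[0,1]$, and hence is log-convex. As $a$ is arbitrary, the sequence
$$i\mapsto\log\big(t^{-is}G(t^ia)\big)$$
is convex on $\mathbb Z$. It is bounded by (3), so it is constant. Thus $G(ta)=t^sG(a)$.

The function $G$ determines the image of $\nu$ under $z\mapsto(|z^1|,\dots,|z^q|)$. Therefore $\nu(B(0,r))$ is proportional to $r^s$ for every tangent measure, and
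$$\frac{P(B(x,r))}{r^s}-\frac{P(B(x,2r))}{(2r)^s}\to0\qquad(r\to0).\tag{B.4}$$
By (T), $\nu(B(y,r))$ is also proportional to $r^s$ at each $y\in\operatorname{supp}\nu$. Marstrand's theorem, applied to $\nu$, shows that $s$ is an integer.

Tolsa and Toro (2015), building on Preiss's theorem, prove that a Radon measure satisfying (3) and (B.4) almost everywhere, with integer $s$, is $s$-rectifiable. For each integer $s$, apply this to the restriction of $P$ to the Borel set where (3) and (B.4) hold. The restriction inherits both properties almost everywhere by the Besicovitch density theorem. Fact (R) completes the proof. ∎
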